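# The Limiting Shape of an Undersmoothed Dirichlet Mixture Posterior for a Spectral Density

Claude

*Autonomous unpublished manuscript*

This article determines the limiting shape of a Dirichlet process mixture posterior on the scale of its own width. The data are $n$ observations of a Gaussian time series with a smooth positive spectral density and unknown variance, and the prior is updated with the Whittle likelihood. The kernel is a trigonometric Bernstein or wrapped normal kernel of nonrandom, undersmoothing order $k=n^{2a+o(1)}$, $a<1/2$. The Dirichlet process has a uniform base measure and precision $M=n^{b+o(1)}\le\sqrt k$, bounded away from 0. The posterior is asymptotically Gaussian, but its center contains a spurious oscillation of constant relative amplitude. The energy of this oscillation is $\kappa=(a-b)/\{2(1-a)\}$ times that of the sampling noise. Because nearly all posterior draws share the same oscillation, credible bands do not account for it. We obtain the exact limiting loss of the Bayes estimator and the exact limiting fraction of frequencies covered by the pointwise credible band. This fraction equals the nominal level if and only if $b=a$. For fixed $M$ and a 95% band, it lies strictly between 89% and 95%. The proof rests on the independence of the partial autocorrelations of a Dirichlet process.

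KEY WORDS: Bernstein–von Mises theorem; Credible band; Dirichlet process; Partial autocorrelation; Schur function; Spectral density; Whittle likelihood.

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be observations of a mean-zero stationary time series with autocovariance function $\gamma(r)$ and spectral density $f_0$ on $[0,\pi]$. Put $\omega_i=2\pi i/n$ and $\nu=\lfloor (n-1)/2\rfloor$, and let $U_i$ be the value at $\omega_i$ of the periodogram $(2\pi n)^{-1}|\sum_tX_te^{-\mathrm it\omega}|^2$. Nonparametric Bayesian inference on $f_0$ commonly uses the likelihood of Whittle (1957),

$$L_n(f)=\prod_{i=1}^{\nu}\frac1{f(\omega_i)}e^{-U_i/f(\omega_i)}.\tag{1}$$

Choudhuri, Ghosal, and Roy (2004a), building on Petrone (1999), obtained a prior for $f$ by smoothing a Dirichlet process with a Bernstein kernel. They proved consistency when the variance is known and suggested that other kernels could be used. They advised a large polynomial order to avoid oversmoothing, took a uniform base measure with small precision as the default, and reported uncertainty through a pointwise credible band. Whether such a band covers $f_0$ was not addressed.

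Later theory has mostly concerned consistency and rates. Ghosal and van der Vaart (2007) obtained a contraction rate for the Whittle posterior. Kirch, Edwards, Meier, and Meyer (2019) treated a corrected likelihood, and Tang, Kirch, Lee, and Meyer (2023) proved consistency for non-Gaussian series. Edwards, Meyer, and Christensen (2019) examined coverage by simulation. For Dirichlet mixtures in density estimation, minimax rates up to logarithmic factors are known (Shen, Tokdar, and Ghosal 2013). Such bounds cannot determine coverage, which depends on the ratio of the estimation error to the posterior spread.

Coverage is much better understood for priors that are specified coefficient by coefficient. For Gaussian priors it can fail (Cox 1993; Freedman 1999), and undersmoothing restores it (Knapik, van der Vaart, and van Zanten 2011). Castillo and Nickl (2014) proved Bernstein–von Mises theorems in weak norms. Szabó, van der Vaart, and van Zanten (2015) and Rousseau and Szabó (2020) studied inflated credible balls for adaptive priors. To our knowledge, no earlier result identifies the posterior of a smooth Dirichlet mixture with shrinking bandwidth on the scale of its pointwise spread.

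This article gives such a result for two periodic kernels of nonrandom order, a uniform base measure, and Gaussian data. The answer shows that undersmoothing does not calibrate a Dirichlet mixture. The prior charges for every atom of the mixing distribution, and the posterior uses so few atoms that their spacing remains visible in the fitted curve. The resulting oscillation is of the same order as the sampling noise, even for white noise data. Its phase is fixed by the data, so it does not average out and does not widen the credible band. It disappears when the precision of the Dirichlet process grows like the inverse bandwidth.

The method comes from treating the mixing distribution itself as a spectral distribution. Its partial autocorrelations are then independent, a consequence of random matrix results of Killip and Nenciu (2004) and Nakano, Trinh, and Trinh (2026). We use this to evaluate the logarithm of the marginal likelihood to within $o(N)$, where $N$ is the effective dimension. The usual prior mass bounds have errors of order $N\log n$.

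Section 2 describes the prior, and Section 3 states the results. Appendix A contains general lemmas on the Dirichlet process, and Appendix B proves the main theorem.

## 2. THE DIRICHLET MIXTURE PRIOR

### 2.1 Description of the Prior

For a finite signed measure $\mu$ on $[0,\pi]$, let

$$K\mu(\omega)=\mu[0,\pi]+2\sum_{j\ge1}\lambda_j\cos j\omega\int\cos j\omega'\,d\mu(\omega').\tag{2}$$

A function $g$ is identified with the measure $g\,d\omega/\pi$. Throughout, either

$$\lambda_j=\binom{2k}{k+j}\Big/\binom{2k}{k}\qquad\text{or}\qquad\lambda_j=e^{-j^2/k}.\tag{3}$$

The first choice is the de la Vallée Poussin kernel, proportional to $\cos^{2k}(\omega/2)$. It is the trigonometric counterpart of the Bernstein kernel (Pólya and Schoenberg 1958): for $\mu\ge0$, $K\mu$ is a Bernstein polynomial of degree $k$ in $\sin^2(\omega/2)$ with nonnegative coefficients. The second choice is the wrapped normal kernel. Both have bandwidth of order $k^{-1/2}$.

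The prior $\Pi$ is defined as follows:

- $f=K(\tau G)$.
- $G$ is a Dirichlet process whose base measure is $M$ times the uniform distribution on $[0,\pi]$. Its law is denoted by $\mathcal D_M$.
- $\tau$ is independent of $G$ and has density $p_\tau$ on $(0,\infty)$.

We write $\Pi_n$ for the posterior obtained from (1).

### 2.2 Partial Autocorrelations of the Dirichlet Process

Regarded as a spectral distribution, $G$ has autocorrelations $c_j=\int\cos j\omega\,dG$ and partial autocorrelations $\alpha_1,\alpha_2,\ldots$. The latter are also called Verblunsky coefficients.

**Proposition 1.** Under $\mathcal D_M$, the $\alpha_j$ are independent, with densities on $(-1,1)$ given by

$$p_j(x)\propto(1-x^2)^{M-1/2}\quad(j\text{ odd}),\qquad p_j(x)\propto(1-x)^M(1+x)^{M-1}\quad(j\text{ even}).\tag{4}$$

In substance this is a case of theorem 4.4 of Nakano et al. (2026), which is stated for Jacobi matrices. Appendix A gives a short derivation that also identifies the base measure. By (4), deleting an even number of initial partial autocorrelations produces a new Dirichlet process, independent of those deleted.

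## 3. THE LIMITING SHAPE OF THE POSTERIOR

- Assumptions on the time series:

  (M1) The series is Gaussian, and $\sum_{r\ge1}r^\beta|\gamma(r)|<\infty$ for some $\beta>1$.

  (M2) $f_0(\omega)>0$ for all $\omega$.

- Assumptions on the prior:

  (P1) $k=k_n$ is nonrandom and $\log k/\log n\to2a$, where $1/(2\beta+1)<a<1/2$.

  (P2) $M=M_n$ satisfies $M_0\le M\le\sqrt k$ for a constant $M_0>0$, and $\log M/\log n\to b$.

  (P3) $p_\tau$ is fixed, continuous, and positive.

The lower bound in (P1) is the usual undersmoothing condition. For a Gaussian ARMA process with positive spectral density, every $a\in(0,1/2)$ is allowed.

Define

$$h=1+\log\frac{\sqrt k}{M},\qquad\kappa_n=\frac{h}{2(1-a)\log n},\qquad\kappa=\lim\kappa_n=\frac{a-b}{2(1-a)}.\tag{5}$$

Let $s_j=n\lambda_j^2$, and let $N$ be the largest $j$ with $s_j\ge\kappa_nj$. Then $N\sim\{(1-a)k\log n/2\}^{1/2}$. Put $\sigma=(2N/n)^{1/2}$.

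Write $\|g\|^2=\pi^{-1}\int_0^\pi|g|^2$, $e_0=1$, and $e_j(\omega)=\sqrt2\cos j\omega$. Set

$$E_i=\frac{U_i}{f_0(\omega_i)},\qquad\xi_j=\sqrt{\frac2n}\sum_{i=1}^\nu(E_i-1)e_j(\omega_i),\qquad Z_n=\frac1{\sqrt N}\sum_{j=0}^N\xi_je_j.\tag{6}$$

Thus $\sigma Z_n$ is the sampling noise, expanded in cosines and cut off after $N$ terms. Let $Z_n'$ be defined like $Z_n$, with the $\xi_j$ replaced by independent standard normal variables that are independent of the data. Let $\mathcal W_2$ be the quadratic Wasserstein distance for the norm $\|\cdot\|$. Finally, let $Z$ be standard normal, and let $\Theta$ be independent of $Z$ and uniform on $[0,2\pi]$.

**Theorem 1.** Assume (M1), (M2), and (P1)–(P3). There are cosine polynomials $R_n(\omega)=\sum_j\rho_j\cos j\omega$, determined by the periodogram and $f_0$ and involving only indices $j=N\{1+o(1)\}$, for which the following limits hold in probability under the actual distribution of the data.

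(a) If $f$ is drawn from $\Pi_n$, then

$$\mathcal W_2\left(\mathcal L\Big(\frac{f/f_0-1}{\sigma}\,\Big|\,\text{data}\Big),\ \mathcal L\big(Z_n+R_n+Z_n'\,\big|\,\text{data}\big)\right)\to0.$$

(b) The envelope $|\sum_j\rho_je^{\mathrm ij\omega}|$ converges to the constant $\sqrt{2\kappa}$ in the norm $\|\cdot\|$. In particular, $\|R_n\|^2\to\kappa$.

(c) For every bounded continuous $F$,

$$\frac1\pi\int_0^\pi F\{Z_n(\omega),R_n(\omega)\}\,d\omega\to\mathrm E\,F(Z,\sqrt{2\kappa}\cos\Theta).$$

A Bernstein–von Mises theorem in dimension $N$ would give $Z_n+Z_n'$. The additional term $R_n$ is the spurious oscillation.

**Corollary 1.** Under the same assumptions, let $\hat f$ be the posterior mean. Fix $q\in(0,1)$ and define $z_q$ by $\Pr(|Z|\le z_q)=q$.

(a) In probability, $\sigma^{-2}\|\hat f/f_0-1\|^2\to1+\kappa$, whereas $\sigma^{-2}\int\|(f-\hat f)/f_0\|^2d\Pi_n\to1$.

(b) Let $C_n(\omega)$ be the equal-tailed credible interval of level $q$ for $f(\omega)$. In probability,

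$$\frac1\pi\int_0^\pi\mathbf 1\{f_0(\omega)\in C_n(\omega)\}\,d\omega\to\Pr\big(|Z+\sqrt{2\kappa}\cos\Theta|\le z_q\big).\tag{7}$$

The limit equals $q$ if $b=a$ and is strictly smaller otherwise.

*Remark 1.* The limit (7) does not depend on $f_0$, and it decreases in $\kappa$. For fixed $M$ and $q=.95$, it is about .94 at $a=1/5$ and .92 at $a=1/3$, and it decreases to .8905 as $a\uparrow1/2$. Further undersmoothing therefore lowers the coverage. The choice $M=\sqrt k$ gives the nominal level for every $a$ allowed by (P1).

The following heuristic explains the constant $\kappa$. A discrete $G$ is encoded by a power series $u(z)=\sum u_jz^j$ of modulus 1 on the unit circle, so $\sum u_j^2=1$. Near a flat spectrum, the $j$th cosine coefficient of $f$ is approximately proportional to $\lambda_ju_j$. The unit of energy in $u$ must be placed somewhere. Placing it at index $j$ costs $s_j/2$ in log-likelihood. It also requires $j/2$ atoms, and each additional atom costs about $h$ in log prior probability. The sum $(s_j+jh)/2$ is smallest near $j=N$, where $s_j\approx\kappa N$. By comparison, the noise in the first $N$ coefficients has energy $N$.

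## 4. CONCLUSIONS

Under the stated assumptions, a small Dirichlet precision has a first-order effect on inference. It inflates the squared error of the Bayes estimator by the factor $1+\kappa$ and leaves the posterior spread unchanged. A precision of the order of the inverse bandwidth removes this effect.

The results do not cover a prior on $k$, a nonuniform base measure, or the binned Bernstein kernel of Choudhuri et al. (2004a). The coverage in (7) is an average over frequencies, and nothing is asserted at a single prescribed frequency. Several error terms in the proof vanish only logarithmically, so the limits may be approached slowly. Gaussianity enters only through contiguity.

## APPENDIX A: GENERAL RESULTS ON THE DIRICHLET PROCESS

*Proof of Proposition 1.* Let $\theta_1,\ldots,\theta_d\in[0,\pi]$ have joint density proportional to $V^{2M/d}$, where $V=\prod_{i<l}|2\cos\theta_i-2\cos\theta_l|$. Let $G_d$ put Dirichlet$(M/d,\ldots,M/d)$ weights, independent of the $\theta_i$, on these points.

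We use theorem 2 and proposition 5.3 of Killip and Nenciu (2004), with inverse temperature $2M/d$ and both Jacobi exponents equal to $-1/2$. They state that the $\alpha_j(G_d)$, $j<2d$, are independent with densities proportional to $(1-x)^{A_j-1}(1+x)^{B_j-1}$, where

- $A_j=B_j=M\{1-(j+1)/(2d)\}+1/2$ for odd $j$;
- $A_j=M\{1-(j+2)/(2d)\}+1$ and $B_j=M\{1-j/(2d)\}$ for even $j$.

These laws converge to (4) as $d\to\infty$.

Now $V$ is the absolute determinant of the matrix with rows $(1,2\cos\theta_i,\ldots,2\cos(d-1)\theta_i)$, so $V\le(4d)^{d/2}$ by Hadamard's inequality. For independent uniform $\theta_i$, we have $\mathrm E\log V=0$ and hence $\mathrm EV^{2M/d}\ge1$. The joint density relative to independent uniforms is therefore at most $(4d)^M$. By Hoeffding's inequality, the empirical distribution of the $\theta_i$ converges in probability to the uniform distribution.

Given the $\theta_i$, $G_d$ is a Dirichlet process with base measure $M$ times this empirical distribution. Thus $G_d$ converges in law to $\mathcal D_M$. Each $\alpha_j$ is continuous at measures with infinite support, and the result follows. ∎

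For a probability measure $G$ on $[0,\pi]$, define

$$c(z)=\sum_{j\ge1}c_jz^j,\qquad u(z)=\frac{c(z)}{1+c(z)}=\sum_{j\ge1}u_jz^j,\qquad v_t=\prod_{j\le t}(1-\alpha_j^2).$$

Let $T_m=(c_{|i-j|})$ be the $m\times m$ autocorrelation matrix. For power series, $\|\cdot\|$ is the $L_2$ norm for normalized measure on the unit circle. The function $u/z$ is the Schur function of the symmetrized $G$. We use the following classical facts (Simon 2005, chaps. 1–3).

(S1) The map $G\mapsto u$ is a bijection onto the analytic self-maps of the unit disk with real coefficients and $u(0)=0$. If $G$ is discrete, then $|u|=1$ almost everywhere on the circle. If $G$ has $L$ atoms, then $u$ is a Blaschke product of degree $\sum_jju_j^2\le2L$.

(S2) The maps $(\alpha_j)_{j\le t}\mapsto(c_j)_{j\le t}\mapsto(u_j)_{j\le t}$ are triangular, with $\partial c_j/\partial\alpha_j=v_{j-1}$ and $\partial u_j/\partial c_j=1$. Also, $\det T_t=v_0\cdots v_{t-1}\le1$.

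(S3) $\log v_\infty$ is the mean of $\log(1-|u|^2)$ over the circle.

(S4) Let $u^{[t]}$ correspond to the sequence $\alpha_{t+1},\alpha_{t+2},\ldots$. There are real polynomials $A$ and $B$ of degree less than $t$ such that

$$\frac uz=\frac{A+B^*u^{[t]}}{B+A^*u^{[t]}},$$

where $A^*(z)=z^{t-1}A(1/z)$ and $B^*$ is defined likewise. Moreover, $B(0)=1$, $B$ has no zeros in the closed disk, and $|B|^2-|A|^2=v_t$ on the circle.

By Proposition 1 and (S2), the density of $(u_1,\ldots,u_t)$ under $\mathcal D_M$ is

$$\frac1{\det T_t}\prod_{j\le t}p_j(\alpha_j).\tag{A.1}$$

For two measures, $u-u'=(c-c')(1-u)(1-u')$. Therefore

$$\Big\{\sum_{j\le d}(u_j-u_j')^2\Big\}^{1/2}\le4\sqrt d\,\max_{j\le d}|c_j-c_j'|.\tag{A.2}$$

**Lemma A.1.** If $G$ has infinite support, then $\|u-z^tu^{[t]}\|\le6(-\log v_t)^{1/2}$.

*Proof.* On the circle, put $\psi=A/B$ and $w=u^{[t]}B^*/B$. Then $u/z=(\psi+w)/(1+\bar\psi w)$. Considering $|\psi|\le1/2$ and $|\psi|>1/2$ separately gives $|u/z-w|\le4|\psi|$. Because $1-|\psi|^2=v_t/|B|^2$ and $\log|B|$ has mean 0, we have $\|\psi\|^2\le-\log v_t$.

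Next, $Q=\sqrt{v_t}/B$ satisfies $|Q|\le1$ and has mean $\sqrt{v_t}$. Hence $\|1-Q\|^2\le2(1-\sqrt{v_t})\le-\log v_t$. Finally,

$$|w-z^{t-1}u^{[t]}|\le|Q/\bar Q-1|\le2|1-Q|.$$

Adding the two bounds proves the lemma. ∎

Fix a positive integer $W$ and put

$$S_t(u)=\sum_{j>t}\min(j-t,W)\,u_j^2.$$

The untruncated sum $\sum ju_j^2$ is the mean return time studied by Grünbaum, Velázquez, Werner, and Werner (2013). If $\|u\|=1$, then $W-S_t(u)$ is a combination of the $u_j^2$, $j\le t+W$, with coefficients in $[0,W]$. Thus, when $\|u\|=\|u'\|=1$,

$$|S_t(u)-S_t(u')|\le2W\Big\{\sum_{j\le t+W}(u_j-u_j')^2\Big\}^{1/2}.\tag{A.3}$$

**Lemma A.2.** Let $n$ be large, $W\le\sqrt n$, and $x\ge1$. Under $\mathcal D_M$,

$$\mathrm E\,x^{S_0(u)/2}\le x^{3/2}\exp\{2M(x-1)\log n\}.$$

*Proof.* In the stick-breaking representation of Sethuraman (1994), let $L$ be the number of terms needed to leave mass at most $n^{-2}$. Then $L-1$ is Poisson with mean $2M\log n$. Let $G'$ be the normalized sum of these terms, so that $|c_j-c_j'|\le2n^{-2}$. By (S1), (A.2), and (A.3),

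$$S_0(u)\le2L+16W^{3/2}n^{-2}\le2L+1.$$

The Poisson generating function gives the bound. ∎

The density (A.1) is large where the autocorrelation matrix is nearly singular. The next lemma moves $G$ away from that region by adding a few very small atoms.

Let $G'$ result from $r$ successive steps $G\mapsto V\delta_\theta+(1-V)G$, where $\delta_\theta$ is a point mass. The variables $V\sim\text{beta}(1,M)$ and $\theta\sim\text{uniform}[0,\pi]$ are drawn independently at every step. If $G\sim\mathcal D_M$, then $G'\sim\mathcal D_M$.

**Lemma A.3.** Let $n$ be large, $1\le r\le m\le\sqrt n$, and $M_0\le M\le\sqrt n$. Suppose that $\|T_m(G)-\mathrm{Id}\|_F^2\le r/4$, where $\|\cdot\|_F$ is the Frobenius norm. Then, with conditional probability at least $n^{-Cr}$ given $G$,

$$\sup_j|c_j(G')-c_j(G)|\le n^{-9}\qquad\text{and}\qquad-\log\det T_m(G')\le Cr\log n.$$

The constant $C$ depends only on $M_0$.

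*Proof.* Let $H\subset\mathbb C^m$ be spanned by the eigenvectors of $T=T_m(G)$ with eigenvalue below $1/2$. Its dimension $d$ is at most $r$. Put $\mathbf a(\theta)=(e^{\mathrm ij\theta})_{0\le j<m}$. The vectors $\mathbf a_l=\mathbf a(2\pi l/m)$, $0\le l<m$, satisfy $\sum_l\mathbf a_l\mathbf a_l^*=m\,\mathrm{Id}$.

Choose a set $S$ of $d$ indices whose projections on $H$ span the largest volume. By Cramer's rule, every other projection is a combination of these with coefficients of modulus at most 1. For $y_1\in H$, it follows that

$$|y_1|^2\le d\sum_{l\in S}|\mathbf a_l^*y_1|^2.$$

Let $T^+=T+\sum_{l\in S}\mathbf a_l\mathbf a_l^*$. Suppose that $y^*T^+y=1$, and write $y=y_1+y_2$ with $y_1\in H$ and $y_2\perp H$. Then $|y_2|^2\le2$ and $|y_1|\le\sqrt m(1+\sqrt m|y_2|)$. Hence $T^+\ge\mathrm{Id}/(8m^2)$.

Now require that all $r$ variables $V$ lie in $[n^{-10}/2,n^{-10}]$. Require also that the first $d$ locations lie within $n^{-10}$ of the respective angles $2\pi l/m$, $l\in S$, folded into $[0,\pi]$. This event has probability at least $n^{-Cr}$, and on it the first conclusion holds.

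An atom of mass $w$ at $|\theta|$ contributes at least $(w/2)\mathbf a(\theta)\mathbf a(\theta)^*$ to $T_m$. All eigenvalues $\mu_i$ of $T_m(G')$ are therefore at least $n^{-12}$. They satisfy $\sum\mu_i=m$ and $\sum(\mu_i-1)^2\le r$. Consequently,

$$-\log\det T_m(G')=\sum(\mu_i-1-\log\mu_i)\le C\log n\sum(\mu_i-1)^2\le Cr\log n.\qquad∎$$

## APPENDIX B: PROOFS OF THEOREM 1 AND COROLLARY 1

Under (M1) and (M2), the law of $(U_1,\ldots,U_\nu)$ and the law of independent exponential variables with means $f_0(\omega_i)$ are mutually contiguous (Choudhuri, Ghosal, and Roy 2004b). Every assertion to be proved is a convergence in probability of a function of the $U_i$. We may therefore assume that the $E_i$ are independent standard exponential variables.

Write $\Lambda=\log n$ and let $|\cdot|$ denote the Euclidean norm. The positive constants $c$, $C$, and $\varepsilon$ may change from line to line, and $n$ is large.

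### B.1 Scales and Coordinates

For both kernels, $\log(\lambda_{j-1}/\lambda_j)$ is nondecreasing in $j$, with the value $\infty$ once $\lambda_j=0$. For $j\le k/2$ it equals $(2j-1)k^{-1}\{1+O(j/k)\}$. This gives the stated asymptotics of $N$, as well as

$$\lambda_{i+j}\le\lambda_i\lambda_j,\qquad s_N\sim\kappa_nN,\qquad\log\frac{s_j}{s_{j+1}}\sim\frac{4N}k\sim\frac h{s_N}\asymp\frac\Lambda N\quad\text{for }j\sim N.\tag{B.1}$$

It also gives an integer $J=O(N)$, $J\ge2N$, with $\sum_{j>J/2}\lambda_j\le n^{-50}$. Note that $M=o(N)$ and $N^2\le n^{1-\varepsilon}$.

Let $m$ be the largest $j$ with $s_j\ge N\Lambda^{10}$. Let $t$ be the largest even integer not exceeding $m-N/\Lambda$. Put $W=2(N-t)$ and $I=\{t+1,\ldots,t+W\}$. By (B.1) and the log-concavity of $s_j$,

$$W\asymp\frac{N\log\Lambda}\Lambda,\qquad s_t\asymp N\Lambda^{10},\qquad s_{t+W}\le\frac{s_N^2}{s_t}=o(s_N),\qquad\sum_{j\le t}\frac1{s_j}\le\frac{CN}{\Lambda s_t}.\tag{B.2}$$

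For the last bound, use $s_j/s_{j+1}\ge e^{c\Lambda/N}$ for $t/2\le j\le t$, and monotonicity for $j<t/2$.

We next absorb $f_0$ into the mixing measure. By (P1), we can choose $a'$ with $(1-a)/(2\beta)<a'<a$. Let $f_1$ be the Fourier partial sum of $f_0$ of degree $\lfloor n^{a'}\rfloor$. By (M1), $\|f_1-f_0\|_\infty\le n^{-\varepsilon}\sigma$. Let $g$ be the cosine polynomial of the same degree with $Kg=f_1$. Then $g\to f_0$ uniformly.

*From now on, $(\tau,G)$ denotes the pair for which the original mixing measure equals $\tau g\,dG$.* Thus $f=K(\tau gG)$, and $c_j$, $u_j$, and $\alpha_j$ refer to the new $G$.

To find the law of this pair, we use the quasi-invariance of the gamma process (Tsilevich, Vershik, and Yor 2001). The measure $\tau^{M-1}d\tau\,\mathcal D_M(dG)$, viewed as a measure on $\tau G$, has Laplace functional proportional to $\psi\mapsto\exp(-M\int\log\psi\,d\omega/\pi)$. Multiplication of $\tau G$ by $g$ therefore changes it only by a constant factor. So the new pair has density

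$$\exp\Big(M\int\log g\,\frac{d\omega}\pi\Big)\,p_\tau\Big(\tau\int g\,dG\Big)\Big(\int g\,dG\Big)^{1-M}\tag{B.3}$$

with respect to $d\tau\,\mathcal D_M(dG)$. For $1/2\le\tau\le2$, the logarithm of (B.3) is uniformly $O(M)=o(N)$.

Define two sequences by

$$x_0=y_0=\sqrt{n/2}\,(\tau-1),\qquad x_j=\tau\sqrt{s_j}\,c_j,\qquad y_j=\sqrt{s_j}\,u_j\qquad(j\ge1).$$

Put $\mathcal B=\{|y|^2\le N\Lambda^2\}$ and

$$\delta=f/f_0-1,\qquad\tilde\delta=K(\tau G)-1=\sqrt{2/n}\sum_jx_je_j.$$

A subscript $i$ on a function denotes its value at $\omega_i$.

**Lemma B.1.** (a) If $\min(|x|^2,|y|^2)\le N\Lambda^2$, then $|x-y|\le n^{-\varepsilon}\sqrt N$.

(b) For bounded $\tau$, $f-f_1(1+\tilde\delta)=P+O(n^{-40})$ uniformly, where $P$ is a cosine polynomial of degree at most $2J$ with $\|P\|\le n^{-\varepsilon}\|\tilde\delta\|$.

*Proof.* (a) We have $|\tau-1|\le\sigma\Lambda$, and one of the sequences $(\lambda_jc_j)$ and $(\lambda_ju_j)$ has $\ell_2$ norm at most $\sigma\Lambda$. The $\ell_1$ norm of that sequence is at most $\sqrt J\sigma\Lambda+n^{-50}\le n^{-\varepsilon}$.

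The power series satisfy $c-u=cu$, and $\lambda_{i+j}\le\lambda_i\lambda_j$. By Young's inequality, the $\ell_2$ distance between the two sequences is at most $n^{-\varepsilon}$ times the larger of their $\ell_2$ norms. This proves (a).

(b) Let $\mu_j$, $j\in\mathbb Z$, be the Fourier coefficients of $\tau G-d\omega/\pi$, and let $\phi_l$ be those of $f_1$. Put $\lambda_{-j}=\lambda_j$. Then

$$f-f_1(1+\tilde\delta)=\sum_{j,l}\phi_l\mu_j\Big(\frac{\lambda_{j+l}}{\lambda_l}-\lambda_j\Big)e^{\mathrm i(j+l)\omega}.$$

The terms with $|j|>J$ contribute $O(n^{-40})$. For $|j|\le J$ and $|l|\le n^{a'}$,

$$\frac{\lambda_{j+l}}{\lambda_j\lambda_l}=1+O(n^{a'}J/k)=1+O(n^{-\varepsilon}).$$

Because $\sum|\phi_l|$ is bounded, Young's inequality completes the proof. ∎

We need four elementary facts about cosine polynomials $P,P'$ of degree at most $2J$.

(F1) $\|P\|_\infty\le C\sqrt N\|P\|$.

(F2) $|P_i|\ge\|P\|_\infty/2$ for at least $cn/N$ indices $i$. This follows from Bernstein's bound on the derivative.

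(F3) $\sum_iP_iP'_i=(n/2)\langle P,P'\rangle+O(\|P\|_\infty\|P'\|_\infty)$, and $\sum_iP_i^2\le(n/2)\|P\|^2$. This follows from discrete orthogonality.

(F4) For nonrandom $w$, the supremum of $|\sum_i(E_i-1)w_iP_i|$ over $\|P\|\le1$ has second moment at most $CnN\|w\|_\infty^2$. This follows by expanding $P$ in the $e_j$.

On $\mathcal B$, Lemma B.1 gives

$$\delta-\tilde\delta=P/f_0+(f_1/f_0-1)(1+\tilde\delta)+O(n^{-40}),\qquad\|P\|\le n^{-\varepsilon}\sigma.\tag{B.4}$$

Also, $\tilde\delta$ is within $O(n^{-40})$ of a cosine polynomial of degree $J$. By (F1) and (F3), on $\mathcal B$,

$$\|\delta\|_\infty+\|\tilde\delta\|_\infty\le n^{-\varepsilon},\qquad\|\delta-\tilde\delta\|\le n^{-\varepsilon}\sigma,\qquad\sum_i(\delta_i-\tilde\delta_i)^2\le n^{-\varepsilon}N.\tag{B.5}$$

### B.2 Approximation of the Likelihood

The log-likelihood ratio is

$$\ell=\log\frac{L_n(f)}{L_n(f_0)}=\sum_i\Big\{\frac{E_i\delta_i}{1+\delta_i}-\log(1+\delta_i)\Big\}.$$

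Write $y^\circ=(y_0,\ldots,y_t)$ and $y_I=(y_j)_{j\in I}$, and similarly for $\xi$. By (F3), $\mathrm E\xi_j^2=1+o(1)$ uniformly in $j\le J$. Hence $|\xi_I|=o_P(\sqrt N)$.

Moreover, $|\xi^\circ|^2$ is a quadratic form in the $E_i-1$ with rank at most $t+1$ and operator norm at most 1. Its variance is $O(N)$, so $|\xi^\circ|^2/N\to1$ in probability.

**Lemma B.2.** (a) Uniformly on $\mathcal B$,

$$\ell=\tfrac12|\xi^\circ|^2-\tfrac12|y^\circ-\xi^\circ|^2-\tfrac12\sum_{j>t}y_j^2+o_P(\sqrt N)\,|y_I|+o_P(N).$$

(b) With probability tending to 1, $\int_{\mathcal B^c}(1+\|f\|_\infty)^2e^\ell\,d\Pi\le e^{-cN\Lambda^2}$.

*Proof.* The event $\mathcal E=\{n^{-2}\le E_i\le2\Lambda\text{ for all }i\}$ has probability tending to 1.

(a) By Taylor expansion,

$$\ell=\sum_i\big\{(E_i-1)\delta_i-\tfrac12\delta_i^2-(E_i-1)\delta_i^2+O\big((1+E_i)|\delta_i|^3\big)\big\}.$$

On $\mathcal E$, (B.5) shows that the cubic terms sum to $o(N)$. It also shows that replacing $\delta$ by $\tilde\delta$ in the quadratic terms costs $o(N)$. By (B.4) and (F4), the same replacement in the linear term costs $O_P(\sqrt{nN}\,n^{-\varepsilon}\sigma)=o_P(N)$.

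Because $\|\tilde\delta^2\|\le n^{-\varepsilon}\sigma$, (F4) also gives $\sum(E_i-1)\tilde\delta_i^2=o_P(N)$. By (F3) and Lemma B.1(a),

$$\ell=\sum_{j\le J}\xi_jy_j-\tfrac12|y|^2+o_P(N).$$

The indices $j\in I$ contribute at most $|\xi_I||y_I|$ to the sum in absolute value. The indices $j>t+W$ contribute $o_P(N)$, because $\sum_{j>t+W}y_j^2\le s_{t+W}=o(N)$. Completing the square proves (a).

(b) Every $f$ is uniformly within $2n^{-50}\|f\|_\infty$ of a cosine polynomial of degree $J$. Let

$$\mathcal S=\{\|f\|_\infty\le n,\ \min_if(\omega_i)\ge n^{-4}\},$$

and let $\Pr_f$ be the law with density (1). If $\|f\|_\infty>n$, then (F2) gives $\Pr_f(\mathcal E)\le(C\Lambda/\|f\|_\infty)^{cn/N}$. If $\min_if(\omega_i)<n^{-4}$, then $\Pr_f(\mathcal E)\le e^{-cn^2}$. By Fubini's theorem,

$$\mathrm E\Big[\mathbf 1_{\mathcal E}\int_{\mathcal S^c}(1+\|f\|_\infty)^2e^\ell\,d\Pi\Big]\le e^{-cn/N}.$$

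Because $n/N\gg N\Lambda^2$, Markov's inequality disposes of $\mathcal S^c$.

On $\mathcal S$, put $\Delta=\sum_i\min(1,\delta_i^2)$, and suppose that $\Delta\le N\Lambda^2$. Applying (F2) to the polynomial approximation of $f-f_1$ shows that $\|f-f_1\|_\infty\le1$. So $\delta$ and $\tau$ are bounded. Then (F3) gives $n\|f-f_1\|^2\le C(\Delta+N)$, and Lemma B.1(b) gives $|x|^2\le C(\Delta+N)$. In view of Lemma B.1(a), we conclude that $\Delta\ge cN\Lambda^2$ throughout $\mathcal S\setminus\mathcal B$.

At every point of $\mathcal S\setminus\mathcal B$, therefore,

$$\mathrm Ee^{\ell/2}=\prod_i\frac{2\sqrt{1+\delta_i}}{2+\delta_i}\le e^{-c\Delta}\le e^{-cN\Lambda^2}.$$

The corresponding set of functions $f$ contains a uniform $n^{-12}$-net with at most $e^{CN\Lambda}$ elements. On $\mathcal E$, moving to the nearest element changes $\ell$ by at most 1. By Markov's inequality and a union bound, $\sup_{\mathcal S\setminus\mathcal B}\ell\le-cN\Lambda^2$ with probability tending to 1. ∎

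### B.3 Lower Bound for the Marginal Likelihood

Define

$$A_n=\exp\big\{\tfrac12|\xi^\circ|^2-\tfrac12s_N-\tfrac12(N-t)h\big\}\prod_{j=1}^tp_j(0)\sqrt{2\pi/s_j}.$$

By (4), $p_j(0)\asymp\sqrt M$, so $\log A_n\ge-CN\Lambda$. Also, $\log\{p_j(\alpha)/p_j(0)\}=O(M\alpha^2+|\alpha|)$ for $|\alpha|\le1/2$. Consequently,

$$-\log v_t=o(1)\quad\text{implies}\quad\sum_{j\le t}\log\frac{p_j(\alpha_j)}{p_j(0)}=o(N).\tag{B.6}$$

**Lemma B.3.** $\int e^\ell\,d\Pi\ge A_ne^{-o_P(N)}$.

*Proof.* For a vector $y^\circ$, put $P(z)=\sum_{j=1}^ty_js_j^{-1/2}z^j$. Let $\mathcal A$ be the set of $y^\circ$ for which

$$|y^\circ|^2\le N\Lambda,\qquad\|P\|^2\le\frac N{\sqrt\Lambda\,s_t},\qquad\sup_{|z|=1}|P(z)|\le\frac12.$$

Let $\mathcal N$ be the normal law with mean $\xi^\circ$ and identity covariance. We claim that $\mathcal N(\mathcal A)\to1$ in probability.

Draw $y^\circ$ from $\mathcal N$, jointly with the data. The first two conditions hold with probability tending to 1 by Markov's inequality and (B.2). For $|z|=1$, $P(z)$ is a linear combination of the $E_i-1$ and of independent standard normal variables. By (F3), the squared moduli of its coefficients sum to at most $2\sum_{j\le t}s_j^{-1}=O(\Lambda^{-11})$. The tail bound for sums of subexponential variables gives $\Pr\{|P(z)|>1/4\}\le Ce^{-c\Lambda^5}$. A union bound over the $n$th roots of unity, together with Bernstein's bound on the derivative, proves the claim.

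Let $y^\circ\in\mathcal A$. By (S1), $P$ is the function $u$ of a measure with infinite support. By (S3), the partial autocorrelations determined by $y^\circ$ satisfy

$$-\log v_t\le2\|P\|^2=o(N/s_t).$$

By (A.1), (B.3), and (B.6), the prior of $(y^\circ,\alpha_{t+1},\alpha_{t+2},\ldots)$ on $\{y^\circ\in\mathcal A\}$ is bounded below by

$$e^{-o(N)}\Big\{\prod_{j=1}^tp_j(0)s_j^{-1/2}\Big\}\,dy^\circ\prod_{j>t}p_j(\alpha_j)\,d\alpha_j.$$

Restrict further to $|\alpha_j|\le s_t^{-1/2}$ for $t<j\le N$. Because $\log(s_t/M)=h+O(\log\Lambda)$, this restriction contributes a factor of at least

$$(cM/s_t)^{(N-t)/2}=\exp\{-\tfrac12(N-t)h-o(N)\}.$$

Under the restriction, $-\log v_N=o(N/s_t)$. Lemma A.1 and the monotonicity of $s_j$ give

$$\Big(\sum_{j>t}y_j^2\Big)^{1/2}\le\sqrt{s_N}+\sqrt{s_t}\,\|u-z^Nu^{[N]}\|=\sqrt{s_N}+o(\sqrt N).$$

In particular, these parameters lie in $\mathcal B$. Apply Lemma B.2(a) and integrate over $y^\circ\in\mathcal A$. ∎

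Lemmas B.2(b) and B.3 show that, with probability tending to 1,

$$\int_{\mathcal B^c}(1+\|f\|_\infty)^2\,d\Pi_n\le e^{-cN\Lambda^2}.\tag{B.7}$$

### B.4 The Matching Upper Bound

Put

$$\Xi=\sum_{j>t}(y_j-\sqrt{s_N}\,u_j)^2=\sum_{j>t}(\sqrt{s_j}-\sqrt{s_N})^2u_j^2.$$

For $\mathcal C\subset\mathbb R^{t+1}$, let $\mathcal C^r$ denote its closed $r$-neighborhood.

**Lemma B.4.** Simultaneously for all Borel sets $\mathcal C$ and all $\eta\ge0$,

$$\Pi_n(\mathcal B,\ y^\circ\in\mathcal C,\ \Xi\ge\eta N)\le e^{o_P(N)-\eta N/8}\,\mathcal N(\mathcal C^1).$$

*Proof.* We first show that, uniformly in $j>t$,

$$s_j+h\min(j-t,W)\ge s_N+(N-t)h+\tfrac12(\sqrt{s_j}-\sqrt{s_N})^2-o(N).\tag{B.8}$$

For $j\in I$, put $w=\log(s_N/s_j)$. By (B.1), $(j-N)h=\{1+o(1)\}s_Nw$. Because $e^{-w}-1+w\ge c\min(w^2,|w|)$,

$$s_j-s_N+(j-N)h\ge\tfrac12s_N(e^{-w}-1+w)-o(N).$$

The inequality $e^{-w}-1+w\ge(e^{-w/2}-1)^2$ now gives (B.8). For $j>t+W$, the left side of (B.8) is at least $2(N-t)h$, and $(N-t)h\asymp s_N\log\Lambda$. So (B.8) holds for these $j$ also.

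Almost surely $G$ is discrete, so $\sum u_j^2=1$. On $\mathcal B$, we have $\sum_{j\le t}u_j^2\le C\Lambda^{-8}$. Multiplying (B.8) by $u_j^2$ and summing yields

$$\sum_{j>t}y_j^2\ge s_N+(N-t)h+\tfrac12\Xi-hS_t(u)-o(N).$$

Also, $|y_I|\le\sqrt\Xi+\sqrt{s_N}$, so the term $o_P(\sqrt N)|y_I|$ in Lemma B.2(a) is at most $\Xi/8+o_P(N)$. By Lemmas B.2(a) and B.3 and by (B.3), it remains to prove that

$$\iint_{\mathcal B,\ y^\circ\in\mathcal C}e^{-|y^\circ-\xi^\circ|^2/2+hS_t(u)/2}\,dy_0\,\mathcal D_M(dG)\le e^{o(N)}\mathcal N(\mathcal C^1)\prod_{j=1}^tp_j(0)\sqrt{2\pi/s_j}.\tag{B.9}$$

We may assume that $|\xi^\circ|^2\le2N$.

On $\mathcal B$, Lemma B.1(a) and the definition of $m$ give

$$\|T_m-\mathrm{Id}\|_F^2\le2m\sum_{j=1}^{m-1}c_j^2\le CN\Lambda^{-8}.$$

Apply Lemma A.3 with $r\asymp N\Lambda^{-8}$. Its event has conditional probability at least $e^{-o(N)}$. By (A.2) and (A.3), passing from $G$ to $G'$ on that event changes both $y^\circ$ and the exponent in (B.9) by at most 1.

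On the same event, $-\log\det T_m(G')\le CN\Lambda^{-7}$. The $v_j$ decrease and $m-t\ge N/\Lambda$. Hence (S2) shows that $G'$ belongs to

$$\mathcal G=\{-\log\det T_t\le CN\Lambda^{-7},\ -\log v_t\le C\Lambda^{-6}\}.$$

Because $G'$ has law $\mathcal D_M$, the left side of (B.9) is at most $e^{o(N)}$ times the integral of the same function over $\{G\in\mathcal G,\ y^\circ\in\mathcal C^1\}$.

On $\mathcal G$, Lemma A.1 and (A.3) give

$$hS_t(u)\le hS_0(u^{[t]})+ChW\Lambda^{-3}=hS_0(u^{[t]})+o(N).$$

Both $\mathcal G$ and $(y_1,\ldots,y_t)$ depend only on $\alpha_1,\ldots,\alpha_t$. Because $t$ is even, Proposition 1 shows that $u^{[t]}$ is independent of these variables and has the law of $u$. The integral therefore factors.

For the first factor, (A.1) and (B.6) bound the density of $(y_1,\ldots,y_t)$ on $\mathcal G$ by $e^{o(N)}\prod p_j(0)s_j^{-1/2}$. Integration over $y^\circ\in\mathcal C^1$ produces the right side of (B.9).

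For the second factor, take $x=\max(1,e^h/\Lambda^2)$ in Lemma A.2. Using $S_0\le W$ and $Me^h=e\sqrt k$, we obtain

$$\mathrm Ee^{hS_0(u)/2}\le\Lambda^W\,\mathrm Ex^{S_0(u)/2}\le\Lambda^Wx^{3/2}\exp(2e\sqrt k/\Lambda)=e^{o(N)}.$$

This proves (B.9). ∎

We record three consequences.

First, $\Xi/N\to0$ in posterior probability.

Second, $|y|\le|\xi^\circ|+|y^\circ-\xi^\circ|+\sqrt\Xi+\sqrt{s_N}$. For a sufficiently large constant $C_1$, the nonrandom set $\mathcal B_1=\{|y|^2\le C_1N\}$ therefore satisfies

$$\Pi_n(\mathcal B\setminus\mathcal B_1)\le e^{-N}\tag{B.10}$$

with probability tending to 1.

Third, fix $\eta>0$. If $\Pi_n(y^\circ\in\mathcal C)>\eta$, then Lemma B.4 and (B.7) give $\mathcal N(\mathcal C^1)\ge e^{-o_P(N)}$. Gaussian concentration then gives $\mathcal N(\mathcal C^{\eta\sqrt N})\ge1-\eta$. Thus, with probability tending to 1,

$$\Pi_n(y^\circ\in\mathcal C)\le\mathcal N(\mathcal C^{\eta\sqrt N})+\eta\qquad\text{for all closed }\mathcal C.$$

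By the coupling theorem of Strassen (1965), a posterior draw can be coupled with a standard normal vector $\zeta$ so that

$$\Pr\big(|y^\circ-\xi^\circ-\zeta|>\eta\sqrt N\,\big|\,\text{data}\big)\le\eta.\tag{B.11}$$

### B.5 The Oscillation Is Fixed by the Data

The preceding bounds leave open whether $y_I$ varies among posterior draws. We settle this with the exact likelihood and integration by parts. The principle that random data suppress such variation is familiar from disordered systems (Aizenman and Wehr 1990).

Let $\bar y_j$, $\mathrm{var}_1$, and $\mathrm{cov}_1$ denote the mean, variance, and covariance under $\Pi_n(\cdot\mid\mathcal B_1)$.

**Lemma B.5.** $\mathrm E\sum_{j\in I}\mathrm{var}_1(y_j)=o(N)$.

*Proof.* Put $d_i=\partial\ell/\partial E_i=\delta_i/(1+\delta_i)$, which is bounded on $\mathcal B_1$. Then $\partial\bar y_j/\partial E_i=\mathrm{cov}_1(y_j,d_i)$. A standard exponential variable satisfies $\mathrm E\{(E_i-1)F(E_i)\}=\mathrm E\{E_iF'(E_i)\}$ for bounded $F$ with bounded derivative (Hudson 1978). Hence

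$$\mathrm E\sum_{j\in I}\xi_j\bar y_j=\mathrm E\sum_{j\in I}\mathrm{cov}_1(y_j,\chi_j),\qquad\chi_j=\sqrt{\frac2n}\sum_iE_id_ie_j(\omega_i).\tag{B.12}$$

The left side is at most $(C_1NW)^{1/2}=o(N)$.

To compare $\chi_I$ with $y_I$, write

$$E_id_i=\tilde\delta_i+(E_i-1)\tilde\delta_i+E_i(d_i-\tilde\delta_i).$$

The following bounds are uniform on $\mathcal B_1$.

- By (F3), the first term contributes $x_j+O(n^{-1/2})$ to $\chi_j$.
- By (F4) applied to $e_j\tilde\delta$, the contributions of the second term are bounded, for all $j\in I$, by a single random variable with mean $O(\sqrt N\sigma)=o(1)$.
- By (F3) and (B.5), the third term contributes a vector of length at most $n^{-\varepsilon}\sqrt N\max_iE_i$.

Together with Lemma B.1(a), these bounds give $\mathrm E\sup_{\mathcal B_1}|\chi_I-y_I|=o(\sqrt N)$. By the Cauchy–Schwarz inequality, replacing $\chi_j$ by $y_j$ changes the right side of (B.12) by $o(N)$. ∎

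### B.6 Completion of the Proofs

*Proof of Theorem 1.* Define

$$R_n=N^{-1/2}\sum_{j\in I}\bar y_je_j,\qquad\text{so that}\quad\rho_j=\sqrt{2/N}\,\bar y_j.$$

By (B.2), all indices in $I$ are $N\{1+o(1)\}$.

(a) On $\mathcal B$, (B.5) and Lemma B.1(a) give

$$\Big\|\delta/\sigma-N^{-1/2}\sum_jy_je_j\Big\|=o(1).$$

We treat the sum in three parts.

- By (B.11), the part with $j\le t$ can be coupled to within $o_P(1)$ of $Z_n+Z_n'$. Here we use that the terms $t<j\le N$ of $Z_n+Z_n'$ are negligible, because $N-t=o(N)$.
- By Lemma B.5, (B.7), and (B.10), the part with $j\in I$ is within $o_P(1)$ of $R_n$.
- The part with $j>t+W$ has squared norm at most $s_{t+W}/N=o(1)$.

This gives a coupling under which the distance tends to 0 in probability.

To pass to mean square, note that $\|\delta/\sigma\|$ is bounded on $\mathcal B_1$ and is $O(\Lambda)$ on $\mathcal B$. By (B.7) and (B.10), the complement of $\mathcal B_1$ contributes $o_P(1)$ to its posterior second moment. The conditional fourth moment of $\|Z_n+R_n+Z_n'\|$ is $O_P(1)$. Hence (a) follows.

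(b) With posterior probability tending to 1, a draw satisfies

$$|y_I-\bar y_I|^2=o(N),\qquad\Xi=o(N),\qquad\sum_{j\le t}u_j^2=o(1).$$

We also have $\sum_{j>t+W}y_j^2=o(N)$ and $s_N/N\to\kappa$. For any such draw,

$$\Big\|\sum_{j\in I}\rho_jz^j-\sqrt{2\kappa}\,u\Big\|=o(1).\tag{B.13}$$

Because $|u|=1$ almost everywhere on the circle, (b) follows.

(c) Extend $Z_n$ evenly and periodically, and let integrals denote means over the circle. Let $\psi$ be bounded and Lipschitz. For a fixed integer $d\ge1$, put

$$H=\psi(Z_n)-\mathrm E\psi(Z),\qquad\bar H(\omega)=\frac1d\sum_{r=1}^dH(\omega+2\pi r/N).$$

Fix $\omega\notin\pi\mathbb Z$. The variables $Z_n(\omega+2\pi r/N)$, $r\le d$, are linear combinations of the $E_i-1$ with coefficients $O(\sqrt{N/n})$. By (F3), their covariances are

$$\frac1N\sum_{j=1}^N\cos\frac{2\pi j(r-r')}N+o(1)=\mathbf 1\{r=r'\}+o(1).$$

By Lindeberg's theorem they are asymptotically independent and standard normal. Dominated convergence gives

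$$\mathrm E\int\bar H^2\to d^{-1}\,\mathrm{var}\,\psi(Z).\tag{B.14}$$

Because $\int H=\int\bar H$ and $d$ is arbitrary, $\int H\to0$ in probability. This proves (c) when $\kappa=0$.

Suppose that $\kappa>0$, and take $u$ as in (B.13), regarded as a function of $\omega$. Then $\sum_{j\notin I}u_j^2=o(1)$. By Parseval's identity, $\|u(\cdot+2\pi r/N)-u\|=o(1)$ for each fixed $r$. Because $|u|=1$, the same holds for every fixed power $u^l$. It follows that

$$\Big|\int Hu^l\Big|=\Big|\int\bar Hu^l\Big|+o(1)\le\Big(\int\bar H^2\Big)^{1/2}+o(1).$$

By (B.14), $\int Hu^l\to0$ in probability. For $l\ge1$, $\int u^l=0$ because the power series vanishes at the origin. Hence $\int\psi(Z_n)\,\mathrm{Re}(u^l)\to0$.

Now $\mathrm{Re}(u^l)$ is the $l$th Chebyshev polynomial of $\mathrm{Re}\,u$. Products of functions $\psi$ and polynomials determine weak convergence on $\mathbb R\times[-1,1]$. Thus the distribution of $(Z_n,\mathrm{Re}\,u)$ over the circle converges to that of $(Z,\cos\Theta)$. Together with (B.13), this proves (c). ∎

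*Proof of Corollary 1.* (a) Convergence in $\mathcal W_2$ controls means and centered second moments. Thus

$$\|(\hat f/f_0-1)/\sigma-Z_n-R_n\|\to0,$$

and the normalized posterior variance is $\mathrm E\|Z_n'\|^2+o_P(1)=1+o_P(1)$. It remains to note that $\|Z_n\|^2\to1$, $\|R_n\|^2\to\kappa$, and $|\langle Z_n,R_n\rangle|\le C|\xi_I|/\sqrt N\to0$ in probability.

(b) The variance of $Z_n'(\omega)$ tends to 1 for $0<\omega<\pi$. Consider, for each $\omega$, the squared Wasserstein distance between the marginals at $\omega$ of the two laws in Theorem 1(a). Its average over $\omega$ is at most the square of the distance in that theorem, and so tends to 0.

Outside a set of frequencies of measure $o_P(1)$, the endpoints of the equal-tailed interval for $\delta(\omega)/\sigma$ are therefore

$$Z_n(\omega)+R_n(\omega)\pm z_q+o_P(1).$$

This interval contains 0 exactly when $f_0(\omega)\in C_n(\omega)$. Theorem 1(c) and the continuity of the law of $Z+\sqrt{2\kappa}\cos\Theta$ give (7). Finally, $\Pr(|Z+x|\le z_q)$ is strictly decreasing in $|x|$, so the limit equals $q$ only if $\kappa=0$. ∎

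## REFERENCES

Aizenman, M., and Wehr, J. (1990), "Rounding Effects of Quenched Randomness on First-Order Phase Transitions," *Communications in Mathematical Physics*, 130, 489–528.

Castillo, I., and Nickl, R. (2014), "On the Bernstein–von Mises Phenomenon for Nonparametric Bayes Procedures," *The Annals of Statistics*, 42, 1941–1969.

Choudhuri, N., Ghosal, S., and Roy, A. (2004a), "Bayesian Estimation of the Spectral Density of a Time Series," *Journal of the American Statistical Association*, 99, 1050–1059.

——— (2004b), "Contiguity of the Whittle Measure for a Gaussian Time Series," *Biometrika*, 91, 211–218.

Cox, D. D. (1993), "An Analysis of Bayesian Inference for Nonparametric Regression," *The Annals of Statistics*, 21, 903–923.

Edwards, M. C., Meyer, R., and Christensen, N. (2019), "Bayesian Nonparametric Spectral Density Estimation Using B-Spline Priors," *Statistics and Computing*, 29, 67–78.

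Freedman, D. (1999), "On the Bernstein–von Mises Theorem With Infinite-Dimensional Parameters," *The Annals of Statistics*, 27, 1119–1141.

Ghosal, S., and van der Vaart, A. W. (2007), "Convergence Rates of Posterior Distributions for Noniid Observations," *The Annals of Statistics*, 35, 192–223.

Grünbaum, F. A., Velázquez, L., Werner, A. H., and Werner, R. F. (2013), "Recurrence for Discrete Time Unitary Evolutions," *Communications in Mathematical Physics*, 320, 543–569.

Hudson, H. M. (1978), "A Natural Identity for Exponential Families With Applications in Multiparameter Estimation," *The Annals of Statistics*, 6, 473–484.

Killip, R., and Nenciu, I. (2004), "Matrix Models for Circular Ensembles," *International Mathematics Research Notices*, 2004, 2665–2701.

Kirch, C., Edwards, M. C., Meier, A., and Meyer, R. (2019), "Beyond Whittle: Nonparametric Correction of a Parametric Likelihood With a Focus on Bayesian Time Series Analysis," *Bayesian Analysis*, 14, 1037–1073.

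Knapik, B. T., van der Vaart, A. W., and van Zanten, J. H. (2011), "Bayesian Inverse Problems With Gaussian Priors," *The Annals of Statistics*, 39, 2626–2657.

Nakano, F., Trinh, H. D., and Trinh, K. D. (2026), "The Spectral Measures of Random Jacobi Matrices Related to Beta Ensembles at High Temperature and Dirichlet Processes," arXiv:2601.13674.

Petrone, S. (1999), "Random Bernstein Polynomials," *Scandinavian Journal of Statistics*, 26, 373–393.

Pólya, G., and Schoenberg, I. J. (1958), "Remarks on de la Vallée Poussin Means and Convex Conformal Maps of the Circle," *Pacific Journal of Mathematics*, 8, 295–334.

Rousseau, J., and Szabó, B. (2020), "Asymptotic Frequentist Coverage Properties of Bayesian Credible Sets for Sieve Priors," *The Annals of Statistics*, 48, 2155–2179.

Sethuraman, J. (1994), "A Constructive Definition of Dirichlet Priors," *Statistica Sinica*, 4, 639–650.

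Shen, W., Tokdar, S. T., and Ghosal, S. (2013), "Adaptive Bayesian Multivariate Density Estimation With Dirichlet Mixtures," *Biometrika*, 100, 623–640.

Simon, B. (2005), *Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory*, Providence, RI: American Mathematical Society.

Strassen, V. (1965), "The Existence of Probability Measures With Given Marginals," *The Annals of Mathematical Statistics*, 36, 423–439.

Szabó, B., van der Vaart, A. W., and van Zanten, J. H. (2015), "Frequentist Coverage of Adaptive Nonparametric Bayesian Credible Sets," *The Annals of Statistics*, 43, 1391–1428.

Tang, Y., Kirch, C., Lee, J. E., and Meyer, R. (2023), "Posterior Consistency for the Spectral Density of Non-Gaussian Stationary Time Series," *Scandinavian Journal of Statistics*, 50, 1152–1182.

Tsilevich, N., Vershik, A., and Yor, M. (2001), "An Infinite-Dimensional Analogue of the Lebesgue Measure and Distinguished Properties of the Gamma Process," *Journal of Functional Analysis*, 185, 274–296.

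Whittle, P. (1957), "Curve and Periodogram Smoothing," *Journal of the Royal Statistical Society*, Ser. B, 19, 38–63.
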